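\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sine}{\operatorname{Sine}}
\newcommand{\PD}{\operatorname{PD}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Replica Symmetry Breaking in the Level Statistics\\ of a Weakly Perturbed Semiclassical Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winer, Barney, Baldwin, Galitski and Swingle argued that each metastable state of the quantum $p$-spherical model carries its own random-matrix spectrum. They asked whether equilibrium replica symmetry breaking affects the level statistics. We prove that it does in the following setting: $p\ge4$ is even, we work in the parity-even sector, we add a short-range Gaussian perturbation of vanishing norm which breaks time reversal, and the mass tends to infinity before the number of spins. On an interval of energy densities above the ground state, the levels form one independent GUE sine process per metastable state. The intensities of these processes converge to the Poisson--Dirichlet law whose index is the Parisi parameter $m$. The linear ramp of the averaged limiting form factor is thereby replaced by the power law $\tau^{1-m}$. For large $p$ the interval contains the equilibrium transition, and the statistics become Poissonian exactly there. The proof rests on a Berry--Robnik theorem for semiclassical Schr\"odinger operators with such perturbations.
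\end{abstract}

\tableofcontents

\section{Introduction}

The energy levels of a chaotic quantum system are expected to repel like those of a random matrix~\cite{BGS}. A glass has many metastable states, and there is no reason for levels in different states to repel. Winer, Barney, Baldwin, Galitski and Swingle~\cite{W} made this quantitative for the quantum $p$-spherical model (PSM). Their saddle-point calculation gives the random-matrix ramp of the spectral form factor (SFF), multiplied by the number of Thouless--Anderson--Palmer (TAP) states.

That result counts the states but does not weigh them. Replica symmetry breaking (RSB) is a change in the weights: below the equilibrium transition, a few states carry almost all of the entropy. Ref.~\cite{W} leaves open whether this transition has any effect on spectral statistics. We show, for a weakly perturbed PSM at large mass, that it produces a family of level statistics lying strictly between Wigner--Dyson and Poisson. The Parisi parameter can be read off from the strength of level repulsion.

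We first review the two ingredients and summarize the results. Sec.~\ref{sec:model} defines the model and states the theorems. Sec.~\ref{sec:single} derives random-matrix statistics in a single well. Sec.~\ref{sec:many} treats many wells and evaluates the SFF, and Sec.~\ref{sec:end} concludes. Three lemmas are proved in appendices.

\subsection{Review of superposed spectra}

The sine process of intensity $w$ is the determinantal point process with kernel $\sin(\pi w(s-s'))/\pi(s-s')$. It is the bulk limit of the Gaussian unitary ensemble (GUE). For weights $w=(w_\alpha)$ summing to one, let $\Sine[w]$ be the union of independent sine processes of intensities $w_\alpha$. Its pair correlation function and form factor are
\begin{equation}\label{eq:K}
R_2(s)=1-\sum_\alpha\Big(\frac{\sin\pi w_\alpha s}{\pi s}\Big)^2,\qquad
K(\tau)\equiv1-\int\big(1-R_2(s)\big)e^{-2\pi i\tau s}\,ds=\sum_\alpha\min(|\tau|,w_\alpha).
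\end{equation}
If the density of states is $\rho$, then $\tau$ corresponds to the time $T=2\pi\rho\tau$, and $\rho K$ to the connected SFF per unit energy. In this paper ``form factor'' always means the function $K$ of the limiting point process.

Berry and Robnik~\cite{BR} conjectured that separate chaotic regions of an energy surface give independent spectra, weighted by their Liouville measures. Even for one region this contains the conjecture of Ref.~\cite{BGS}. A familiar way to make such questions tractable is to add a weak random perturbation~\cite{Deutsch,Zirn}, and ours is a phase-space version of Wegner's orbital model~\cite{Wegner}. For randomly perturbed Schr\"odinger operators, Moy~\cite{Moy} has treated smoothed spectral statistics near Anosov energy levels. At the scale of the level spacing, universality is known for Wigner-type matrices~\cite{AEK} and band matrices~\cite{BEYY,YY}. Those results do not cover our operators, whose random parts have correlated entries and tend to zero in norm.

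\subsection{Review of replica symmetry breaking}

In a one-step RSB phase with Parisi parameter $m\in(0,1)$, the weights of the pure states are described by the Poisson--Dirichlet law $\PD(m)$~\cite{MPV,Ruelle}. This is the law of the points of a Poisson process of intensity $x^{-1-m}dx$ on $(0,\infty)$, divided by their sum and put in decreasing order.

We use two standard facts~\cite{Pitman}. First, sample states independently according to the weights. The law is $\PD(m)$ if and only if, given the partition formed by the first $k$ samples, the next sample joins a given block of size $j$ with probability $(j-m)/k$. Second, the weight of a sampled state has the $\mathrm{Beta}(1-m,m)$ distribution.

The derivation of $\PD(m)$ from the Ghirlanda--Guerra identities~\cite{GG} is due to Talagrand~\cite{TalBook}. For the classical PSM, Subag~\cite{Sub2} identified the low-temperature pure states with the deepest minima. On the quantum side, Ref.~\cite{BLPS} discusses the localization of eigenstates in wells, Ref.~\cite{YNL} proves it for Hamiltonians built from error-correcting codes, and Ref.~\cite{Barney} studies a block random-matrix model of a glass. We know of no earlier derivation of level statistics governed by $\PD(m)$.

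\subsection{Summary of results}

Theorem~\ref{thm:BR} concerns any smooth potential on a closed manifold of dimension at least two, at a regular energy. We add a Gaussian perturbation of vanishing norm and sufficiently short range. The semiclassical level statistics are then $\Sine[w]$, where $w$ lists the relative Liouville measures of the wells. The range may be far smaller than the wells, so the block structure has to emerge from the potential.

Theorem~\ref{thm:main} applies this to the PSM with even $p\ge4$, near the ground state energy density or, for large $p$, on a wider interval containing the equilibrium transition. The initial slope of $K$ is exactly the number of TAP states, as predicted in Ref.~\cite{W}. In the thermodynamic limit, within these ranges,
\[
\begin{array}{lll}
\text{at and above the transition:}&\text{Poisson statistics,}&K(\tau)=1;\\[2pt]
\text{below the transition:}&\Sine[\PD(m)],&\E K(\tau)\sim\dfrac{\sin\pi m}{\pi m(1-m)}\,\tau^{1-m}\quad(\tau\downarrow0).
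\end{array}
\]
Below the transition the statistics depend on the sample, and $\E R_2(0)=m$. Thus level repulsion survives although the number of independent blocks is exponentially large.

The perturbation is essential to the proof. Its golden-rule rate tends to zero, but more slowly than the classical frequencies, and it supplies the chaos within a well that is conjectural for the bare PSM. It also breaks time reversal, which is why the blocks are GUE. The mass always tends to infinity before the number of spins.

\section{The perturbed quantum $p$-spherical model}\label{sec:model}

\subsection{The model}

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $n\ge2$, and let $V$ be smooth. For a particle of mass $\mu=h^{-2}$, the quantum and classical Hamiltonians are
\[
H_0=-\tfrac12h^2\Delta+V,\qquad \mathcal H(x,\xi)=\tfrac12|\xi|^2+V(x).
\]
Fix a regular value $E>\min V$. The \emph{wells} $\Omega_\alpha$ are the connected components of $\{V\le E\}$. They correspond to the components of the energy surface $\{\mathcal H=E\}$. This surface carries the Liouville measure $d\omega=\delta(\mathcal H-E)\,dx\,d\xi$, of total mass $|\omega|$. The Weyl density of states and the normalized weights of the wells are
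\begin{equation}\label{eq:weights}
\rho=(2\pi h)^{-n}|\omega|,\qquad w_\alpha\propto\int_{\Omega_\alpha}(E-V)^{n/2-1}\,dx .
\end{equation}

To define the perturbation, fix real functions $b_1,\dots,b_J\in C_c^\infty(T^*\mathcal M)$ with $|b_j|\le1/2$ and with no common zero on the energy surface. We call their supports \emph{patches}. The perturbation has \emph{range} $r$ if patch $j$ lies over an open set $U_j\subset\mathcal M$ of diameter at most $r$. The patches may also be arbitrarily small in momentum.

Let $\mathcal K$ be spanned by the eigenfunctions of $-h^2\Delta$ with eigenvalue at most $\Lambda$, where $\Lambda>|\xi|^2$ on all patches. Put $B_j=\chi_j\operatorname{Op}_h(b_j):\mathcal K\to L^2(\mathcal M)$, where $\chi_j\in C_c^\infty(U_j)$ equals one near the projection of patch $j$. Let $G_j$ be independent standard GUE matrices on $\mathcal K$, so that $\E|(G_j)_{kl}|^2=1$. For a small $a>0$, set
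\begin{equation}\label{eq:H}
H=H_0+W,\qquad W=\sqrt v\sum_{j=1}^JB_jG_jB_j^*,\qquad v=(2\pi h)^n\Gamma,\qquad\Gamma=h^a .
\end{equation}
For small $h$ we have $\|B_j\|\le1$. Since $\dim\mathcal K=O(h^{-n})$, both $\sqrt v\|G_j\|$ and $\|W\|$ are $O(\Gamma^{1/2})$ with high probability, meaning with probability tending to one.

For the PSM, $V$ is the centered Gaussian field on the sphere $|\sigma|^2=N$ in $\mathbb R^N$ with
\[
\E V(\sigma)V(\sigma')=NR^p,\qquad R=\sigma\cdot\sigma'/N.
\]
This is $J^2=p$ in the notation of Ref.~\cite{W}. We take $p\ge4$ even and restrict to even wave functions. Thus $\mathcal M$ is the sphere with antipodal points identified, and $n=N-1$. We write $E=N\epsilon$, which is almost surely a regular value. At large mass, the TAP states available at energy $E$ are labelled by the local minima of $V$ below $E$.

\subsection{Equilibrium and complexity}

We quote the following facts about the classical model. Let $y>0$ be the solution of
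\begin{equation}\label{eq:y}
(1+y)\log(1+y)-y=y^2/p .
\end{equation}
The inequality $\log(1+y)>2y/(2+y)$ gives $y>p-2$, and $y\sim p\log p$ for large $p$. For $q\in[y/(1+y),1)$ put
\begin{equation}\label{eq:qm}
\beta^{-2}=p(1+y)q^{p-2}(1-q)^2,\qquad m=y(1-q)/q .
\end{equation}
As $q$ increases, $\beta$ increases from a value $\beta_s$ to infinity, and $m$ decreases from $1$ to $0$. This defines $q$ and $m$ for $\beta\ge\beta_s$. We set $m=1$ for $\beta\le\beta_s$.

The free energy $F(\beta)=\lim N^{-1}\log\int e^{-\beta V}d\sigma$, with $d\sigma$ normalized, exists in probability. It equals $\beta^2/2$ for $\beta\le\beta_s$, while in the RSB phase $\beta>\beta_s$,
\begin{equation}\label{eq:F}
2F(\beta)=\beta^2\big(1-(1-m)q^p\big)+\log(1-q)+m^{-1}\log(1+y).
\end{equation}
It is convex and differentiable, with $F'(\beta)=\beta(1-(1-m)q^p)$~\cite{CS,Tal,Sub3}. Including kinetic energy, the energy density at inverse temperature $\beta$ is
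\begin{equation}\label{eq:eps}
\epsilon=-F'(\beta)+\frac1{2\beta}.
\end{equation}
It decreases strictly from $+\infty$ to $\epsilon_0\equiv\lim N^{-1}\min V$. We use Eq.~\eqref{eq:eps} to regard $\beta$, $q$ and $m$ as functions of $\epsilon$. The transition is at $\epsilon_s=-\beta_s+1/(2\beta_s)$, and $\epsilon_s\sim-\sqrt{\log p}$ for large $p$.

Let $\epsilon_{\rm th}=-2\sqrt{(p-1)/p}$, which exceeds $\epsilon_0$. For $\epsilon<\epsilon_{\rm th}$, the mean number of critical points with $V\le N\epsilon$ is $e^{N\Sigma(\epsilon)+o(N)}$~\cite{ABC}. The complexity $\Sigma$ is continuous and vanishes at $\epsilon_0$. It is the function in Ref.~\cite{W}, evaluated at $\mathcal E=\epsilon/\sqrt p$. For $\epsilon_0<\epsilon<\epsilon_{\rm th}$, the ratio of this number to its mean tends to one in probability~\cite[Cor.~2]{Sub1}.

\subsection{Main theorems}

\begin{theorem}\label{thm:BR}
Let $\mathcal M$, $V$ and $E$ be as above. There is $a_0(n)>0$, and for each $a\in(0,a_0)$ there is $r_0(V,E,a)>0$, with the following property. If the perturbation in Eq.~\eqref{eq:H} has range $r<r_0$ and $\lambda_i$ are the eigenvalues of $H$, then the point process $\{\rho(\lambda_i-E)\}$ converges in distribution to $\Sine[w]$ as $h\to0$, with $w$ given by Eq.~\eqref{eq:weights}.
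\end{theorem}

For a given sample of the PSM, let $\Xi_N=\Sine[w^{(N)}]$ be this limit, with the weights in decreasing order. Let $K_N$ and $R_{2,N}$ be its form factor and pair correlation, and let $\mathcal N$ be the number of wells.

\begin{theorem}\label{thm:main}
Let $p\ge4$ be even. There are $\delta_p>0$ and an absolute constant $p_0$ such that the statements below hold as $N\to\infty$ in each of the ranges
\[
\text{\rm(I)}\quad\epsilon_0<\epsilon<\epsilon_0+\delta_p;\qquad\qquad
\text{\rm(II)}\quad p\ge p_0,\quad\epsilon_0<\epsilon\le-0.9\sqrt{\log p}.
\]
Range {\rm(I)} lies below $\epsilon_s$, and range {\rm(II)} contains $\epsilon_s$ in its interior.
\begin{itemize}
\item[\rm(a)] With high probability, the wells are in bijection with the local minima of $V$ on $\mathcal M$ below $N\epsilon$. We have $K_N(\tau)=\mathcal N|\tau|$ for $|\tau|\le\min_\alpha w^{(N)}_\alpha$, and $N^{-1}\log\mathcal N\to\Sigma(\epsilon)$ in probability.
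\item[\rm(b)] If $\epsilon\ge\epsilon_s$, then $\Xi_N$ converges in distribution to the Poisson process of intensity one, and $\E K_N(\tau)\to1$ for $\tau\ne0$.
\item[\rm(c)] If $\epsilon<\epsilon_s$, then $(w^{(N)},\Xi_N)$ converges in distribution to $(w,\Sine[w])$, where $w$ has law $\PD(m)$. Moreover $\E R_{2,N}(0)\to m$ and
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\E K_N(\tau)=\frac{\sin\pi m}{\pi}\int_0^1\min\Big(1,\frac{|\tau|}x\Big)\frac{dx}{x^m(1-x)^{1-m}}
\ \underset{\tau\to0}{\sim}\ \frac{\sin\pi m}{\pi m(1-m)}\,|\tau|^{1-m}.
\end{equation}
\end{itemize}
\end{theorem}

\section{Level statistics in a single well}\label{sec:single}

Here we prove Theorem~\ref{thm:BR} when the energy surface is connected. No condition on $r$ is needed. The main step is to show that every state near energy $E$ is felt by one chosen patch. The randomness in that patch then produces sine statistics for the whole well. Constants may depend on all the fixed data, but not on $h$.

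\subsection{Semiclassical estimates}

Take $\Lambda'$ larger than $\mathcal H+2$ on all patches, and let $\Pi=\mathbf 1(H_0\le\Lambda')$. The semiclassical functional calculus~\cite{Zworski} gives $\|(1-\Pi)B_j\|=O(h^\infty)$. Replacing $B_j$ by $\Pi B_j$ thus moves the eigenvalues by $O(h^\infty)$. We do so and restrict to the range of $\Pi$. All operators are now matrices of dimension $O(h^{-n})$.

Write $\tr=(2\pi h)^n\Tr$, $A_j=B_jB_j^*$ and $a_j=b_j^2$. The covariance of the perturbation is
\[
\mathcal C(Y)\equiv\E WYW=\Gamma\sum_j\tr(A_jY)A_j .
\]
For $\zeta\in\mathbb C$ and $s\in\mathbb C^J$ define
\[
M(\zeta,s)=\Big(H_0-E-\Gamma\zeta-\Gamma\sum_js_jA_j\Big)^{-1},\qquad u=\zeta+\sum_js_ja_j .
\]
Also put
\[
t_j=\pi\int a_j\,d\omega,\qquad s^0_j=\mathrm{p.v.}\!\int\frac{a_j\,dx\,d\xi}{\mathcal H-E}+it_j .
\]
Since the patches cover the energy surface, $\sum_jt_ja_j>0$ on it.

\begin{lemma}\label{lem:sc}
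Let $a$ be small, depending on $n$. Uniformly on compact sets of $(\zeta,s)$ for which $\Im u>0$ on the energy surface,
\[
\|M\|\le C/\Gamma,\qquad\tr(A_jM)\to s_j^0,\qquad\Im\tr M\to\pi|\omega|,\qquad
\Gamma\tr(A_kM^*A_jM)\to\pi\int\frac{a_ja_k}{\Im u}\,d\omega .
\]
The last limit also holds with $M$ and $M^*$ exchanged, and with $A_j$ and $a_j$ replaced by $1$.
\end{lemma}

\begin{proof}
Up to $O(h^\infty)$ we may compute with the untruncated operators. The symbol $\mathcal H-E-\Gamma u$ is elliptic at infinity and has modulus at least $c\Gamma$. Each seminorm of its reciprocal is therefore bounded by a power of $1/\Gamma$. The remainders in the composition, norm and trace formulas of the semiclassical calculus~\cite{Zworski} involve a number of seminorms depending only on $n$. So for small $a$, the quantization of the reciprocal equals $M$ up to $O(h^{1/2})$ in norm, and $\|M\|\le C/\Gamma$. Each trace containing a factor $A_j$ or $A_k$ equals the phase-space integral of the product of the symbols, up to $o(1)$.

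For $\tr M$, insert a smooth cutoff in $H_0$ that equals one below $\Lambda'-1$ and zero above $\Lambda'$. On the complementary piece $M$ equals $(H_0-E-\Gamma\zeta)^{-1}+O(h^\infty)$, which contributes $O(\Gamma)$ to $\Im\tr M$.

To evaluate the integrals, use $e=\mathcal H-E$ as a coordinate near the surface, where $u=u|_{e=0}+O(e)$. Against smooth test functions,
\[
(e-\Gamma u)^{-1}\to\mathrm{p.v.}\,e^{-1}+i\pi\delta(e),\qquad\Gamma|e-\Gamma u|^{-2}\to\pi\delta(e)/\Im u .\qedhere
\]
\end{proof}

\subsection{Density of states}

Write $W=\sum_ig_iW_i$, with $W_i$ Hermitian and $g_i$ independent standard Gaussians. Let $H_{\rm free}$ be obtained from $H$ by replacing the $g_i$ with a free semicircular family. Let $M_{\rm free}(z)$ be the partial trace of $(H_{\rm free}-z)^{-1}$ over that family. For $\Im z>0$, it is the unique solution with positive imaginary part of $M=(H_0-z-\mathcal C(M))^{-1}$~\cite{HRS}.

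We use two results of Bandeira, Boedihardjo and van Handel~\cite[Thms.~2.1 and 2.8]{BBH}. They hold for any Hermitian Gaussian matrix $H$ of dimension $d$ with centered part $W$. Let $v_*^2$ be the norm of the covariance matrix of its entries, and let $\tilde v^4=v_*^2\|\E W^2\|$. Then
\begin{gather}
\|\E(H-z)^{-1}-M_{\rm free}(z)\|\le\tilde v^4(\Im z)^{-5},\label{eq:BBH1}\\
\mathbb P\big[\operatorname{sp}H\subset\operatorname{sp}H_{\rm free}+C\{\tilde v(\log d)^{3/4}+v_*t\}[-1,1]\big]\ge1-e^{-t^2}.\label{eq:BBH2}
\end{gather}
In our case $v_*^2\le Jv$, so $v_*^2$ and $\tilde v^4$ are $O(h^n)$. Fix the scale
\[
\eta=\Gamma^{40},
\]
and take $a$ small enough that $\eta\ge h^{n/6}$.

\begin{lemma}\label{lem:dos}
For each $\zeta$ with $\Im\zeta>0$, $\rho^{-1}\Im\Tr(H-E-\eta\zeta)^{-1}\to\pi$ in probability.
\end{lemma}

\begin{proof}
Put $\zeta'=\eta\zeta/\Gamma$, which tends to zero. Consider the compact convex set $\{|s_j-s_j^0|\le c,\ \Im s_j\ge0\}$, with $c$ small. On it $\Im M(\zeta',s)>0$. By Lemma~\ref{lem:sc}, the map $s\mapsto(\tr A_jM(\zeta',s))_j$ sends the set into itself for small $h$. At a Brouwer fixed point, $M(\zeta',s)$ solves the equation for $M_{\rm free}(E+\eta\zeta)$. Hence $\Im\tr M_{\rm free}(E+\eta\zeta)\to\pi|\omega|$.

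The error in Eq.~\eqref{eq:BBH1} is $O(h^{n/6})$, so the mean converges. The Gaussian Poincar\'e inequality bounds the variance of the trace by $Cv_*^2h^{-n}\eta^{-4}=o(\rho^2)$.
\end{proof}

\subsection{Absorption by one patch}

Choose a patch with $t_j>0$, say $j=1$. Write
\[
H=\hat H+BGB^*,\qquad B=B_1,\qquad G=\sqrt v\,G_1 ,
\]
so that $\hat H$ is independent of $G$.

\begin{lemma}\label{lem:abs}
With high probability, $\|(\hat H-E-iBB^*)^{-1}\|\le C\Gamma^{-2}$.
\end{lemma}

\begin{proof}
We first treat the free model, using a Fock-space factorization of the kind found in Ref.~\cite{Lehner}. Realize the semicircular variables as $\ell_i+\ell_i^*$, with $\ell_i^*\ell_k=\delta_{ik}$, and put $\ell=\sum_iW_i\otimes\ell_i$. Then $\ell^*Y\ell=\mathcal C(Y)$ for every matrix $Y$. Take $M=M(0,s)$ with $s_j=s_j^0+i\delta_{j1}$. By Lemma~\ref{lem:sc},
\begin{equation}\label{eq:factor}
(1+\ell^*M)M^{-1}(1+M\ell)=M^{-1}+\ell+\ell^*+\mathcal C(M)=H_{\rm free}-E-i\Gamma A_1+o(\Gamma).
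\end{equation}

We show that the outer factors have bounded inverses. With $\Phi(Y)=\mathcal C(M^*YM)$ we have $\|(M\ell)^k\|^2=\|\Phi^k(1)\|$. By Lemma~\ref{lem:sc}, $\Phi(1)$ is a combination of the $A_j$ with bounded coefficients, and $\Phi(A_j)=\sum_k(T_{kj}+o(1))A_k$, where
\[
T_{kj}=\pi\int\frac{a_ja_k}{a_1+\sum_lt_la_l}\,d\omega .
\]
This nonnegative matrix is supported on the indices with $t_j>0$. It is irreducible there because the surface is connected. Moreover $\sum_jT_{kj}t_j\le t_k$, strictly for $k=1$. By Perron--Frobenius its spectral radius is less than one. Thus $\|(M\ell)^k\|$ decays geometrically, uniformly in small $h$. Exchanging $M$ and $M^*$ gives the same for $\|(\ell^*M)^k\|$.

Eq.~\eqref{eq:factor} now shows that $H_{\rm free}-E-i\Gamma A_1$ has an inverse of norm $O(1/\Gamma)$. Apply Eq.~\eqref{eq:BBH2} to the Hermitian block matrix whose off-diagonal blocks are $H-E-i\Gamma A_1$ and its adjoint, with $t=\log(1/h)$. The error is $O(h^{n/4}\log(1/h))=o(\Gamma)$. Hence $\|(H-E-i\Gamma A_1)^{-1}\|\le C/\Gamma$ with high probability. It follows that every $\psi$ satisfies
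\[
\|\psi\|\le C\Gamma^{-1}\big(\|(\hat H-E)\psi\|+\|B^*\psi\|\big).
\]
Let $\varphi=(\hat H-E-iBB^*)\psi$. Taking the imaginary part of $\langle\psi,\varphi\rangle$ gives $\|B^*\psi\|^2\le\|\varphi\|\|\psi\|$. Also $\|(\hat H-E)\psi\|\le\|\varphi\|+\|B^*\psi\|$. Together these give $\|\psi\|\le C\Gamma^{-2}\|\varphi\|$.
\end{proof}

\subsection{Reduction to a deformed GUE}

The next lemma is proved in App.~\ref{app:sine}. In it, $\rho$, $\eta$ and $v$ are free parameters.

\begin{lemma}\label{lem:sine}
Let $\rho\to\infty$. Let $X=A+\sqrt v\,G_0$, where $A$ is deterministic and Hermitian, $G_0$ is a standard GUE matrix, and the dimension is $O(\rho)$. Suppose that $\eta\equiv\pi v\rho\ge\rho^{-1/2}$. Suppose also that $\rho^{-1}\Im\Tr(X-\eta\zeta)^{-1}\to\pi$ in probability for a dense set of $\zeta$ in the upper half-plane. Then the eigenvalues of $\rho X$ converge to the sine process of intensity one.
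\end{lemma}

We reduce $H$ to this form by a Schur complement, in the spirit of the mean-field reduction of Ref.~\cite{BEYY}. Lemma~\ref{lem:abs} lets us choose the subspace so that the effective matrix has no poles near $E$.

Let $\mathcal R=(\hat H-E-iBB^*)^{-1}$ and $g=B^*\mathcal RB$. The resolvent identity gives $g-g^*=2igg^*=2ig^*g$. So $g$ is normal, with eigenvalues of the form $1/(t-i)$, $t\in\mathbb R\cup\{\infty\}$. Let $P$ project onto the eigenvectors with $|t|\le2$, and define
\[
Z=3P+G-PGP,\qquad\check H=\hat H+BZB^*,\qquad\text{so that}\qquad H=\check H+BP(G-3)PB^* .
\]
The projection $P$ depends only on $\hat H$. Given $(\hat H,Z)$, the block $PGP$ is therefore a GUE matrix of entry variance $v$ on the range of $P$. We work on the event that Lemma~\ref{lem:abs} holds and $\|Z-3P\|\le\Gamma^{1/3}$. This event has high probability and depends only on $(\hat H,Z)$.

With $Y=Z+i$, the Woodbury identity reads
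\[
(\check H-E)^{-1}=\mathcal R-\mathcal RBY(1+gY)^{-1}B^*\mathcal R,\qquad B^*(\check H-E)^{-1}B=(1+gY)^{-1}g .
\]
Suppose first that $Z=3P$. Then $1+gY$ is normal, with eigenvalues $(t+3)/(t-i)$ for $|t|\le2$ and $t/(t-i)$ otherwise. These have modulus at least $5^{-1/2}$. On the range of $P$, the matrix $(1+gY)^{-1}g$ has eigenvalues $1/(t+3)\ge1/5$. Since $\|g\|\le1$, both bounds persist up to $o(1)$ for the actual $Z$. Hence, for real $|x|\le\Gamma^{18}$,
\[
\|(\check H-E-x)^{-1}\|=O(\Gamma^{-4}),\qquad\gamma(x)\equiv PB^*(\check H-E-x)^{-1}BP\ge\tfrac16\quad\text{on the range of }P.
\]

On the range of $P$ define $Q(x)=\gamma(x)^{-1}-3+PGP$. The map $\psi\mapsto PB^*\psi$ identifies the kernel of $H-E-x$ with that of $Q(x)$. Since $BPB^*\le1$, we have $\gamma'\ge\gamma^2$. Therefore
\[
1\le-Q'(x)\le\Gamma^{-9},\qquad\|Q''(x)\|\le\Gamma^{-17}.
\]
Put $S=-Q'(0)$, which depends only on $(\hat H,Z)$, and $X=S^{-1/2}Q(0)S^{-1/2}$. Then
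\[
\|S^{-1/2}Q(x)S^{-1/2}-(X-x)\|\le\Gamma|x|\qquad(|x|\le\Gamma^{18}).
\]
Each ordered eigenvalue of $S^{-1/2}Q(x)S^{-1/2}$ is strictly decreasing in $x$, so it vanishes at most once. This pairs eigenvalues of $H-E$ with eigenvalues of $X$, with relative error $O(\Gamma)$. Every unpaired eigenvalue of either matrix has modulus at least $\Gamma^{18}/2$.

The unpaired eigenvalues contribute $O(h^{-n}\eta\Gamma^{-36})=o(\rho)$ to the imaginary part of the resolvent trace at $\eta\zeta$. For the paired ones, the two contributions agree up to a factor $1+O(\Gamma)$. So Lemma~\ref{lem:dos} holds with $X$ in place of $H-E$.

Finally, condition on $(\hat H,Z)$ and use an eigenbasis of $S$, with eigenvalues $S_k$. The entries of $X$ are independent Gaussians, up to Hermitian symmetry, with variances $v/(S_kS_l)\ge v\Gamma^{18}$. This exceeds $v'\equiv\eta/(\pi\rho)=v\Gamma^{39}/(\pi|\omega|)$. We can thus write $X=A+\sqrt{v'}G_0$, where, given $A$, the matrix $G_0$ is a standard GUE.

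Every sequence $h\to0$ has a subsequence along which the hypothesis of Lemma~\ref{lem:sine} holds conditionally on $A$, almost surely, for a countable dense set of $\zeta$. So the eigenvalues of $\rho X$ converge to the sine process. By the pairing, so do those of $\rho(H-E)$. \qed

\section{Level statistics in the non-ergodic phase}\label{sec:many}

\subsection{Decoupling of the wells}

We complete the proof of Theorem~\ref{thm:BR} by a multiple-well argument in the style of Ref.~\cite{HS}. The perturbation can carry the particle across a barrier by virtual transitions. Its short range makes this effect smaller than the level spacing.

Choose $\delta>0$ so that $[E,E+4\delta]$ contains no critical value. Each component $O_\alpha$ of $\{V<E+4\delta\}$ then contains exactly one well. Let $V_\alpha$ be smooth, equal to $V$ on $O_\alpha$, and at least $E+3\delta$ elsewhere. Define $H_\alpha$ as in Eq.~\eqref{eq:H}, with potential $V_\alpha$ and only the terms with $U_j\subset O_\alpha$. The $H_\alpha$ are independent. For small $r$, Sec.~\ref{sec:single} applies to each of them, so the spectrum of $\rho(\bigoplus_\alpha H_\alpha-E)$ converges to $\Sine[w]$.

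Fix an integer $k\ge8n/a$ and put $\kappa=\delta/(2k)$. Take $r$ so small that $V$ varies by less than $\kappa$ on each $U_j$. Let $H\psi=\lambda\psi$, with $\|\psi\|=1$ and $\lambda\le E+\delta/2$. For $t\ge E+\delta$, choose a smooth cutoff $\theta$ that equals one on $\{V\ge t+2\kappa\}$ and is supported in $\{V\ge t+\kappa\}$. Then $\theta W\psi=\theta W\mathbf 1_{V\ge t}\psi$. The identity $\Re\langle\theta^2\psi,(H-\lambda)\psi\rangle=0$ gives
\[
h^2\|\nabla(\theta\psi)\|^2+\delta\|\theta\psi\|^2\le h^2\|\psi\nabla\theta\|^2+2|\langle\theta^2\psi,W\psi\rangle|\le C\Gamma^{1/2}\|\mathbf 1_{V\ge t}\psi\|^2 .
\]
After $k$ iterations, $\psi$ and $h\nabla\psi$ have $L^2$ norm $O(\Gamma^{k/4})=O(h^{2n})$ on $\{V\ge E+2\delta\}$. The same holds for $H_\alpha$ and $V_\alpha$.

Choose $\theta_\alpha\in C_c^\infty(O_\alpha)$ equal to one on $O_\alpha\cap\{V\le E+3\delta\}$. For small $r$, every $U_j$ meeting its support lies in $O_\alpha$. The commutators of $\theta_\alpha$ with the Laplacian and with $W$ then act only in $\{V\ge E+2\delta\}$. Consider the maps
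\[
\psi\mapsto(\theta_\alpha\psi)_\alpha,\qquad(\psi_\alpha)_\alpha\mapsto\sum_\alpha\theta_\alpha\psi_\alpha
\]
on the spectral subspaces below $E+\delta/2$, which have dimension $O(h^{-n})$. They are isometric and intertwine $H$ with $\bigoplus H_\alpha$, up to $O(h^{3n/2})$.

If $\|(H-c)\psi\|\le l\|\psi\|$ on a subspace of dimension $j$, then $H$ has at least $j$ eigenvalues in $[c-l,c+l]$. So the number of eigenvalues of either operator in an interval near $E$ is at most that of the other in the interval enlarged by $O(h^{3n/2})=o(1/\rho)$. The two point processes have the same limit, which proves Theorem~\ref{thm:BR}. \qed

\subsection{Wells and TAP states}

From now on $V$ is the PSM potential, $\epsilon$ lies in range (I) or (II), and $N\to\infty$. We need two lemmas, proved in Apps.~\ref{app:wells} and~\ref{app:overlap}.

\begin{lemma}\label{lem:wells}
With high probability, each component of $\{V\le N\epsilon\}$ on the sphere contains exactly one critical point and has angular diameter at most $1$. If $\epsilon<\epsilon_s$, distinct components are moreover at angular distance at least $2\arccos q$.
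\end{lemma}

\begin{lemma}\label{lem:overlap}
Let $\beta>\beta_s$, and let $\mathcal G_\beta$ be the classical Gibbs measure. For every $\delta>0$ there is $c>0$ such that, with high probability, $\mathcal G_\beta^{\otimes2}\big(\operatorname{dist}(|R|,\{0,q\})\ge\delta\big)\le e^{-cN}$.
\end{lemma}

By Lemma~\ref{lem:wells}, the wells are antipodal pairs of components, and $2\mathcal N$ is the number of critical points on the sphere below $N\epsilon$. All of these are minima. With Eq.~\eqref{eq:K} and the quoted results on the complexity, this proves Theorem~\ref{thm:main}(a). In physical units the ramp is $\mathcal NT/2\pi$ per unit energy. This is the prediction of Ref.~\cite{W} without its discrete symmetry factors.

\subsection{Weights of the wells}

By Eq.~\eqref{eq:weights}, $w^{(N)}$ lists the masses of the wells under the microcanonical measure
\[
\nu(d\sigma)\propto(\epsilon-V/N)_+^{(N-3)/2}\,d\sigma .
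\]
We first compare $\nu$ with $\mathcal G_\beta$. Put $u=-F'(\beta)$, so that $\beta=1/(2(\epsilon-u))$. Let $\psi(x)=\frac12\log(\epsilon-x)$ for $x\le(u+\epsilon)/2$, continued along its tangent beyond that point. Then $\psi$ is concave, $\psi'$ is bounded and continuous, and $\psi'(u)=-\beta$. Define $\tilde\nu\propto e^{(N-3)\psi(V/N)}d\sigma$.

With high probability $V/N$ is bounded. The density of $\tilde\nu$ with respect to $\mathcal G_\beta$ is then proportional to $e^{N\chi(V/N)+O(1)}$, where
\[
\chi(x)=\psi(x)-\psi(u)+\beta(x-u)
\]
is negative except at $x=u$. Since $F$ is differentiable, $V/N$ concentrates at $u$ under $\mathcal G_\beta$. The normalizing constant is therefore $e^{-o(N)}$. Hence $\tilde\nu\le e^{o(N)}\mathcal G_\beta$, and $V/N$ concentrates at $u$ under $\tilde\nu$.

The unnormalized density of $\nu$ is at most that of $\tilde\nu$, with equality for $V/N$ near $u$. So the total variation distance between $\nu$ and $\tilde\nu$ tends to zero in probability, and we may work with $\tilde\nu$.

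Let $\langle\cdot\rangle$ average over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from $\tilde\nu$, with overlaps $R_{ll'}$. Write $\psi'_l=\psi'(V(\sigma^l)/N)$. For a bounded function $f$ of the overlaps of the first $k$ replicas, Gaussian integration by parts gives
\[
\E\Big\langle f\,\frac{V(\sigma^1)}N\Big\rangle=\frac{N-3}N\,\E\Big\langle f\Big(\sum_{l=1}^k\psi'_lR_{1l}^p-k\psi'_{k+1}R_{1,k+1}^p\Big)\Big\rangle .
\]
Up to $o(1)$ we may replace $V/N$ by $u=-\beta(1-(1-m)q^p)$ and $\psi'_l$ by $-\beta$. We obtain the Ghirlanda--Guerra identity
\begin{equation}\label{eq:GG}
k\,\E\langle fR_{1,k+1}^p\rangle=\E\Big\langle f\Big((1-m)q^p+\sum_{l=2}^kR_{1l}^p\Big)\Big\rangle+o(1).
\end{equation}

Suppose $\epsilon\ge\epsilon_s$, so that $m=1$. Taking $k=1$ and $f=1$ gives $\E\langle R_{12}^p\rangle\to0$. Two replicas in the same well have $|R_{12}|\ge\cos1>1/2$. As $p$ is even,
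\begin{equation}\label{eq:dust}
\E\sum_\alpha\big(w^{(N)}_\alpha\big)^2\to0 .
\end{equation}

Now suppose $\epsilon<\epsilon_s$. Since $\tilde\nu\le e^{o(N)}\mathcal G_\beta$, Lemma~\ref{lem:overlap} shows that $|R_{12}|$ concentrates on $\{0,q\}$. By Lemma~\ref{lem:wells}, $|R_{12}|>1/2$ for replicas in the same well, and $|R_{12}|\le2q^2-1<q$ otherwise. Thus $|R_{12}|=q+o(1)$ in the first case and $o(1)$ in the second, with high probability.

In particular, the relation $|R_{ll'}|>q/2$ coincides with lying in the same well. Let $f$ be the indicator that this relation induces a given partition of the first $k$ replicas, in which replica $1$ belongs to a block of size $j$. Dividing Eq.~\eqref{eq:GG} by $kq^p$ gives
\[
\E\big\langle f\,\mathbf 1\{\sigma^{k+1}\text{ lies in the well of }\sigma^1\}\big\rangle=\frac{j-m}k\,\E\langle f\rangle+o(1).
\]
By symmetry the same holds for every block. By induction on $k$, the partition of the replicas converges in law to the one sampled from $\PD(m)$. Kingman's continuity theorem~\cite{Pitman} then gives $w^{(N)}\to\PD(m)$ in distribution. The limiting weights sum to one, so the convergence holds in $\ell^1$.

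\subsection{Evaluation of the SFF}

A sine process of intensity $w$ has on average $w|I|$ points in an interval $I$, and at most $w^2|I|^2$ ordered pairs of points. When Eq.~\eqref{eq:dust} holds, the Poisson limit theorem for independent sparse processes therefore applies to $\Xi_N$. Also $K_N(\tau)=1$ as soon as $\max_\alpha w_\alpha^{(N)}\le|\tau|$. This proves Theorem~\ref{thm:main}(b).

For (c), discard all but the $k$ largest wells. This changes the process on $I$ with probability at most $|I|\sum_{\alpha>k}w_\alpha$. So the law of $\Sine[w]$ is continuous in $w\in\ell^1$, which gives the convergence of $(w^{(N)},\Xi_N)$.

The functions $1-\sum_\alpha w_\alpha^2$ and $\sum_\alpha w_\alpha\min(1,|\tau|/w_\alpha)$ are bounded and continuous in $w$. Their expectations under $\PD(m)$ involve only the weight of one sampled state, which is $\mathrm{Beta}(1-m,m)$. This gives $\E R_{2,N}(0)\to m$ and the integral in Eq.~\eqref{eq:main}. Rescaling $x$ by $|\tau|$ and using
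\[
\int_0^\infty\min(1,1/x)\,x^{-m}\,dx=\frac1{m(1-m)}
\]
gives the power law. \qed

\section{Concluding Remarks}\label{sec:end}

In the perturbed semiclassical model, one form factor measures two different properties of the glass. At the earliest times every well is on its ramp, and $K$ counts the wells. At time $\tau$, the wells of weight less than $\tau$ have reached their plateaus. In the RSB phase the number still on the ramp is of order $\tau^{-m}$, which explains the exponent $1-m$.

We have not proved these statements for the unperturbed PSM, at finite mass, or for odd $p$. The calculation of the weights does not involve the perturbation. If the Berry--Robnik conjecture holds for the bare PSM with each well chaotic, the same weights will therefore appear, with orthogonal in place of unitary blocks. At finite mass, tunneling must be compared with the level spacing as $N\to\infty$. We expect Eq.~\eqref{eq:main}, or its orthogonal analogue, to persist wherever one-step RSB coexists with eigenstate localization.

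\appendix

\section{Derivation of the sine kernel}\label{app:sine}

We prove Lemma~\ref{lem:sine} by the steepest-descent method of Refs.~\cite{Joh,CNV}, arranged to use information at the single scale $\eta$. Let $a_1,\dots,a_d$ now denote the eigenvalues of $A$, and put
\[
g(z)=\E\Tr(X-z)^{-1},\qquad g_A(z)=\Tr(A-z)^{-1},\qquad S(z)=\frac{z^2}{2v}+\sum_j\log(z-a_j).
\]

\subsubsection*{The saddle point}

By the Poincar\'e inequality, $\Tr(X-\eta\zeta)^{-1}$ has variance $O(vd/\eta^4)=o(\rho^2)$. So the positive harmonic functions $\rho^{-1}\Im g(\eta\zeta)$ tend to $\pi$ locally uniformly. With $u=v\Re g(i\eta)$, it follows that $vg(\eta\zeta)=u+\eta(i+o(1))$.

For $\mathcal R=(X-z)^{-1}$, Gaussian integration by parts gives
\[
(A-z-vg(z))\,\E\mathcal R=1+v\,\E\big[(\Tr\mathcal R-g(z))\mathcal R\big].
\]
Invert the first factor, take the trace, and bound the last term by Cauchy--Schwarz and Poincar\'e. This yields
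\[
g(z)=g_A(z+vg(z))+O\big(v^2d/(\Im z)^5\big).
\]
At $z=\eta\zeta$ the error is $o(\rho)$. Hence the function
\[
f(\zeta)=\frac{vg_A(u+\eta\zeta)-u}\eta
\]
satisfies $f(\zeta+i+o(1))\to i$. It maps the upper half-plane into itself, so by normality $f\to i$ locally uniformly on the whole half-plane. Since $vS'(u+\eta\zeta)=\eta(\zeta-f(\zeta))$, Hurwitz's theorem gives a zero $z_0=u+\eta(i+o(1))$ of $S'$.

We claim that $vS''=1-f'(\zeta)$ tends to $1$ uniformly on the convex region $\Im\zeta\ge\max(1/2,|\Re\zeta|/3)$. For bounded $\zeta$ this follows from the convergence of $f$. For $|\zeta|\ge L$ in the region,
\[
|f'(\zeta)|\le v\sum_j|u+\eta\zeta-a_j|^{-2}\le Cv\sum_j|u+i\eta L-a_j|^{-2}=\frac{C\Im f(iL)}L\to\frac CL .
\]
This proves the claim. Uniformly on the region, therefore,
\begin{equation}\label{eq:quad}
S(z)-S(z_0)=(1+o(1))\frac{(z-z_0)^2}{2v}.
\end{equation}

\subsubsection*{The contour integral}

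The eigenvalues of $X$ form a determinantal process~\cite{BH,Joh}. Put $u_0=\Re z_0$. Up to a conjugation that does not change determinants, the kernel is
\[
\mathsf K(x,x')=\frac1{(2\pi i)^2v}\int dz'\oint dz\,\frac{e^{S(z')-S(z)}}{z'-z}\,e^{[x(z-u_0)-x'(z'-u_0)]/v}.
\]
Here $z$ circles the $a_j$ counterclockwise, and $z'$ runs up a vertical line that misses this contour. Move the line to $\Re z'=u_0$. Open the $z$ contour into the two rays from $z_0$ at angles $\pi/8$ and $7\pi/8$, together with their complex conjugates. The pole at $z=z'$ contributes
\[
\frac1{2\pi iv}\int_{\bar z_0}^{z_0}e^{(x-x')(z-u_0)/v}\,dz=\frac{\sin\big((x-x')\Im z_0/v\big)}{\pi(x-x')},
\]
and $\Im z_0/v=(\pi+o(1))\rho$.

It remains to bound the double integral on the new contours, for $x,x'=O(1/\rho)$. We describe the upper half-plane; the lower one is symmetric. On the rays, Eq.~\eqref{eq:quad} gives $\Re(S(z)-S(z_0))\ge c|z-z_0|^2/v$. On the vertical line it gives $\Re(S(z')-S(z_0))\le-c|z'-z_0|^2/v$ for $\Im z'\ge\eta/2$. This bound extends down to the real axis with a smaller $c$, because
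\[
\partial_t\Re S(u_0+it)=\frac tv\Big(v\sum_j|u_0+it-a_j|^{-2}-1\Big)\ge0\qquad(0<t\le\Im z_0).
\]

The last exponential in $\mathsf K$ is at most $\exp(C+C|z-z_0|/\eta)$, and $\sqrt v=o(\eta)$. The contours cross transversally, so the singularity $1/|z'-z|$ is integrable. When $z$ and $z'$ lie in opposite half-planes, $|z'-z|\ge\eta/2$. The double integral thus contributes $O(v^{-1/2})=o(\rho)$ to $\mathsf K$. Hence $\rho^{-1}\mathsf K(s/\rho,s'/\rho)$ converges locally uniformly to the sine kernel. \qed

\section{Geometry of the wells}\label{app:wells}

We prove Lemma~\ref{lem:wells}. Put $f(x)=V(\sqrt Nx)/N$ on the unit sphere. In each range we shall find constants $\epsilon'>\epsilon$, $\kappa>0$ and $L$ such that, with high probability,
\begin{equation}\label{eq:convex}
\operatorname{Hess}f\ge\kappa\ \text{ on }\{f\le\epsilon'\},\qquad|\nabla f|\le L\ \text{ everywhere}.
\end{equation}

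Assume this for the moment. Take a component of $\{f\le e\}$, with $e\in\{\epsilon,\epsilon'\}$, and follow any geodesic from its lowest point. The function $f$ increases convexly until it crosses the level $e$ transversally. This happens within distance $\sqrt{2(e-\epsilon_0+o(1))/\kappa}$, which is small in both ranges. The component is therefore star-shaped and has only one critical point.

Two distinct components at level $\epsilon$ contain distinct minima, so they remain distinct at level $\epsilon'$. Their distance is thus at least $(\epsilon'-\epsilon)/L$.

\subsubsection*{Range (I)}

With high probability the first three derivatives of $f$ are bounded by a constant depending on $p$. This is the standard bound on the injective norm of a Gaussian tensor.

Conditionally on a critical point with value $e$, the Hessian has the law of $\sqrt{p(p-1)(N-1)/N}\,O-pe$, where $O$ is a GOE matrix with limiting spectrum $[-2,2]$~\cite[Lemma~3.2]{ABC}. Since $\epsilon_0<\epsilon_{\rm th}$, there are $\kappa,c>0$ such that it has an eigenvalue below $2\kappa$ with probability at most $e^{-2cN}$. This holds for all $e\le(\epsilon_0+\epsilon_{\rm th})/2$. For bounded shifts of a GOE matrix, $(\E\det^2)^{1/2}\le e^{o(N)}\E|\det|$~\cite{Sub1,BBM}.

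The Kac--Rice formula and Cauchy--Schwarz now bound the mean number of critical points with such an eigenvalue and with value in $[2\epsilon_0,\epsilon']$ by $e^{N(\Sigma(\epsilon')-c+o(1))}$. This tends to zero if $\epsilon'$ is close to $\epsilon_0$. So with high probability every critical point below $\epsilon'$ has Hessian at least $2\kappa$.

By the bound on third derivatives, $\operatorname{Hess}f\ge\kappa$ on a ball of fixed radius $r_1$ around each of them. Decrease $\epsilon'$ until $\epsilon'-\epsilon_0<\kappa r_1^2/4$. Each component of $\{f\le\epsilon'\}$ then lies in the ball around its minimum, which gives Eq.~\eqref{eq:convex}.

Now keep $\epsilon'$ fixed and let $\epsilon\downarrow\epsilon_0$. The diameter bound tends to zero, the separation stays bounded below, and $q\to1$. The lemma follows for small $\delta_p$, which we also take to satisfy $\epsilon_0+\delta_p<\min(\epsilon_s,\epsilon_{\rm th})$.

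\subsubsection*{Range (II)}

For orthonormal vectors $x,u$, let $f_k(x,u)$ be the $k$th derivative of $f(x\cos t+u\sin t)$ at $t=0$. Along this circle the covariance is $N^{-1}\cos^pt$. Hence
\[
N\E f_0^2=1,\qquad N\E f_1^2=p,\qquad N\E f_0f_2=-p,\qquad N\E f_2^2=3p^2-2p .
\]
In particular $Y\equiv f_0+f_2/(3p)$ has variance at most $2/(3N)$.

Each of the fields $f_0$, $f_1/\sqrt p$ and $Y$ is $N^{-1/2}$ times the inner product of a standard Gaussian tensor with, respectively,
\[
x^{\otimes p},\qquad\sqrt p\operatorname{Sym}(x^{\otimes(p-1)}\otimes u),\qquad\tfrac23x^{\otimes p}+\tfrac{p-1}3\operatorname{Sym}(x^{\otimes(p-2)}\otimes u\otimes u).
\]
For unit vectors $y_i\perp x$, the tensor $\operatorname{Sym}(x^{\otimes(p-k)}\otimes y_1\otimes\dots\otimes y_k)$ has norm at most $\binom pk^{-1/2}$. Along a path of orthonormal pairs we have $\dot x\perp x$ and $\dot u\cdot x=-u\cdot\dot x$. Differentiating, each of the three tensors moves with speed at most $C(\sqrt p|\dot x|+|\dot u|)$, with $C$ absolute. The set of its values can thus be covered by $(C\sqrt p/t^2)^N$ balls of radius $t\le1$.

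Apply the Gaussian maximal inequality on such a net, and Dudley's bound within the balls. This gives
\[
\E\sup(-Y)\le\sqrt{\tfrac23\big(\log p+4\log(C/t)\big)}+C\int_0^t\sqrt{\log p+\log(C/s)}\,ds .
\]
Since $\sqrt{2/3}<0.817$, the right side is at most $0.818\sqrt{\log p}$ if we first take $t$ small and then $p$ large. By Gaussian concentration, $Y\ge-0.82\sqrt{\log p}$ everywhere with high probability. The same argument gives $|f|\le C\sqrt{\log p}$ and $|\nabla f|\le C\sqrt{p\log p}$.

As $f_2=3p(Y-f_0)$, Eq.~\eqref{eq:convex} holds with
\[
\epsilon'=-0.85\sqrt{\log p},\qquad\kappa=0.09\,p\sqrt{\log p},\qquad L=C\sqrt{p\log p}.
\]
The components have diameter $O(p^{-1/2})$ and mutual distance at least $cp^{-1/2}$. By Eq.~\eqref{eq:qm}, $1-q\le1/y$, so $\arccos q=O((p\log p)^{-1/2})$. This proves the lemma for large $p$. \qed

\section{Exponential control of the overlap}\label{app:overlap}

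Panchenko and Talagrand~\cite[Thm.~4]{PT} showed that $|R|$ concentrates on $\{0,q\}$. The passage to the microcanonical measure needs the exponential form in Lemma~\ref{lem:overlap}, which we derive from their interpolation bound.

Put $\phi(s)=\beta^2s^p$. For a step function $\zeta\ge0$ on $[0,1]$ and $b>\int_0^1\zeta\phi''$, define
\[
D(s)=b-\int_s^1\zeta\phi'',\qquad\mathcal P(\zeta,b)=b-1-\log b+\int_0^1\Big(\frac1{D(s)}-s\zeta(s)\Big)\phi''(s)\,ds .
\]
Let $0<u\le1$. Suppose that the function equal to $\zeta/2$ on $[0,u)$ and to $\zeta$ on $[u,1]$ is nondecreasing and at most one. Apply Ref.~\cite[Eq.~(2.21)]{PT} to two replicas, with this function as the Parisi parameters, with $A=b\mathbf 1$, and with overlap matrices having diagonal entries $s$ and off-diagonal entries $\min(s,u)$. It gives
\begin{equation}\label{eq:PT}
\limsup_{\delta\to0}\limsup_{N\to\infty}\frac1N\E\log\iint_{|R-u|\le\delta}e^{-\beta V(\sigma)-\beta V(\sigma')}\,d\sigma\,d\sigma'\le\mathcal P(\zeta,b).
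\end{equation}

Take $\zeta=m$ on $[0,q)$ and $\zeta=1$ on $[q,1]$, and choose $b$ so that $D(q)=1/(1-q)$. Eqs.~\eqref{eq:qm} and~\eqref{eq:F} give $D_0\equiv D(0)=1/(1-q+mq)$ and $\mathcal P(\zeta,b)=2F(\beta)$. The function $\zeta+t\mathbf 1_{[0,u)}$ is still admissible for small $t>0$. The derivative of $\mathcal P$ in $t$ at zero is
\[
\Psi(u)=\int_0^u\big(I(s)-s\big)\phi''(s)\,ds,\qquad I(s)=\int_0^s\frac{\phi''}{D^2}.
\]
We show that $\Psi(u)<0$ for $u\in(0,1]\setminus\{q\}$.

On $[0,q]$ we have $I=\phi'/(D_0(D_0+m\phi'))$, and $I(q)=q$. By Eqs.~\eqref{eq:y} and~\eqref{eq:qm},
\[
\Psi(q)=m^{-2}\big(y-\log(1+y)\big)-(p-1)\beta^2q^p=0 .
\]
On $(0,q]$ the sign of $I(s)-s$ is that of $p\beta^2s^{p-2}(1-mD_0s)-D_0^2$. This function is unimodal, negative at $0$, and zero at $q$. Since $\Psi(q)=0$, it must be first negative and then positive on $(0,q)$. Hence $\Psi<0$ there.

On $[q,1]$ we have $I=1-1/D$. Now $\phi''(q)(1-q)^2=(p-1)/(1+y)<1$. Also $\phi''(s)(1-s)^2$ decreases on $[q,1]$, because $1-q\le1/y<2/p$. So $D'(s)=\phi''(s)<(1-s)^{-2}$ there. It follows that $(1-s)D(s)<1$, that is, $I(s)<s$, for $s>q$. Hence $\Psi<0$ on $(q,1]$.

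The left side of Eq.~\eqref{eq:PT} is therefore strictly less than $2F(\beta)$ for every $u\in(0,1]\setminus\{q\}$. Negative $u$ are covered by the symmetry $\sigma'\to-\sigma'$. Gaussian concentration of the free energies, together with a finite cover of $\{u:\operatorname{dist}(|u|,\{0,q\})\ge\delta\}$, proves Lemma~\ref{lem:overlap}. \qed

\end{document}
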